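\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The worst case approach with a deterministic drift]{The worst case approach for a market with a stochastic interest rate and an unknown deterministic drift}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We solve the worst case portfolio problem in multifactor Hull--White markets with affine prices of risk, when the drift of the noise is an unknown deterministic function of arbitrary size. The market may be incomplete, but the bond maturing at the horizon must be replicable. One explicit measure is the worst case for all Inada utilities satisfying a growth condition, which is sharp for power utilities. It is obtained by deleting the mean of the excess returns and the negative eigenvalues of their autocovariance. Suppose that the factor coefficients are constant and the covariation matrix of the prices of risk with the traded noises is not symmetric. Then the investor strictly beats the bond, the game has no saddle point even if the market randomizes, and the worst case drift is a Gaussian $1/f$ noise. For logarithmic utility and complete markets we prove a $1/f$ lower bound in a class of nonlinear models, and we describe the effect of a compact restriction on the drift in the linear model.
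\end{abstract}

\maketitle

\section{Introduction}

We study a game between the market and an investor who has no confidence in the drift of his model. For a deterministic interest rate, {\O}ksendal and Sulem \cite{OS1,OS2} found that such an investor keeps everything in the bank account and that the worst case measure is a martingale measure (see also Dow and Werlang \cite{DW} and Azevedo et al.\ \cite{APXY}). Zawisza \cite{Z} showed that both statements fail in the Hull--White model with deterministic prices of risk. His saddle point has a simple reading. The strategy replicates the zero coupon bond maturing at the horizon, and the worst case measure is the forward measure. So the investor still takes no risk.

This outcome is to be expected when the market can observe the prices and cancel each risk premium as it appears. However, the worst case drift in \cite{Z} is deterministic. The market only has to choose other time dependent parameters within the Hull--White family. We ask whether ignorance of these parameters is in general enough to drive the investor out of risky positions, and what the worst case measure is when it is not. The family of deterministic drifts is not stable under pasting along events, so the Hamilton--Jacobi--Bellman--Isaacs method of \cite{Z} does not apply, and the investor may learn from the prices.

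We answer both questions for Gaussian factor models with affine prices of risk, such as those of Kim and Omberg \cite{KO} and Duffee \cite{Du}, provided the bond can be replicated. The answer is given by the autocovariance operator $A=A_+-A_-$ of the returns in excess of the bond. Under the worst case measure these returns are centered and have autocovariance $A_+$. This holds for every utility function satisfying a growth condition, and the bond is optimal if and only if $A_+=0$ (Theorem \ref{main}). In other words, the market can remove mean reversion from the returns, but it cannot remove momentum. The model of \cite{Z} is the case $A=0$. For power utilities we compute the value, the strategy and the long run gain over the bond.

Next we determine what the market does. For constant factor coefficients this depends on the antisymmetric part $J$ of the covariation matrix of the prices of risk with the traded noises. With two or more risky assets, $J\ne0$ is the generic case. Then the bond is never optimal and there is no saddle point, even among randomized drifts. Along every asymptotically optimal sequence of strategies of the market, the expected excess return converges in law to a generalized Gaussian process whose spectrum is asymptotically proportional to the inverse of the frequency (Theorem \ref{noise}). Two further results, for complete markets and logarithmic utility, show that this roughness is not caused by linearity or by the lack of bounds. A lower bound of the same order holds in smooth nonlinear models with additive noise (Theorem \ref{nonlinear}). If, in the linear model, the drift is confined to a compact convex set, then a saddle point exists, but for $J\neq0$ the worst case drifts stay on the boundary of the set, however large it is (Theorem \ref{restricted}).

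Earlier work on ambiguity and interest rates, such as Flor and Larsen \cite{FL}, Munk and Rubtsov \cite{MR}, Lin and Riedel \cite{LR} and H\"olzermann \cite{Ho}, allows adapted perturbations and treats them by dynamic methods. Sass and Westphal \cite{SW} study large sets of constant drifts in a constrained Black--Scholes market. The robust Bayesian problems of Au \cite{Au} and Liang et al.\ \cite{LLM} start from a given prior. Worst case measures which do not depend on the utility were introduced by Schied \cite{Sch}, following Huber and Strassen \cite{HS}, and our verification theorem uses their stochastic ordering condition. The closest computation known to us is due to Hao and Gr\"unwald \cite{HG}. They project a Gaussian law onto the mixtures of a finite dimensional Gaussian location family when the difference of the covariances is semidefinite. Their Dirac and Gaussian priors correspond to our cases $A\ge0$ and $A\le0$. The truncation of a spectrum is also familiar from reverse water-filling in information theory \cite{CT}. Random shifts which are not Cameron--Martin vectors but preserve absolute continuity are studied by Shamov \cite{Sh}. We are not aware of an earlier portfolio game whose solution is such a shift.

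\section{Model description}

Let $(\Omega,\mathcal F,P)$ be the Wiener space of an $n$-dimensional Brownian motion $(W_t,\,0\le t\le T)$, with the augmented filtration $(\mathcal F_t)$. We write $W=(W^S,W^\perp)$, where $W^S$ has dimension $m$, $1\le m\le n$. There is a bank account $B$, there are $m$ risky assets $S$, and there is an observed factor $Y$ with values in $\R^d$ and a deterministic initial value. Under $P$,
\begin{equation}\label{model}
\begin{cases}
dB_t=r_tB_t\,dt,\\
dS_t=\operatorname{diag}(S_t)\big[(r_t\mathbf 1+\Sigma_t\lambda_t)\,dt+\Sigma_t\,dW^S_t\big],\\
dY_t=(b_t-\kappa_tY_t)\,dt+a_t\,dW_t,\\
r_t=\rho^0_t+\rho_t^\top Y_t,\qquad \lambda_t=l_t+\Lambda_tY_t .
\end{cases}
\end{equation}
The coefficients $\Sigma,b,\kappa,a,\rho^0,\rho,l,\Lambda$ are continuous deterministic functions of suitable dimensions, and $\Sigma_t$ is invertible. The first $m$ columns of $a$ are denoted by $a^S$. The market is complete if $m=n$. The model of \cite{Z} is obtained for $m=n$, $Y=r$ and $\Lambda=0$.

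A strategy is a progressively measurable process $\pi$ with $\int_0^T|\pi_t|^2dt<\infty$ a.s. Its wealth satisfies
\[
dX^\pi_t=X^\pi_t\big[(r_t+\pi_t^\top\Sigma_t\lambda_t)\,dt+\pi_t^\top\Sigma_t\,dW^S_t\big],\qquad X_0^\pi=x>0 .
\]
A utility function is a strictly increasing, strictly concave $C^1$ function $U:(0,\infty)\to\R$ with $U'(0+)=\infty$ and $U'(\infty)=0$. An expected utility is taken to be $-\infty$ if its negative part is infinite. The letter $c$ denotes constants which may change from line to line.

Put $H_k=L^2([0,T];\R^k)$, and identify $H_m$ with the subspace $H_m\oplus\{0\}$ of $H_n$. The uncertainty is described by the measures
\[
\frac{dQ^\eta}{dP}=\mathcal E\Big(\int\eta_t^\top dW_t\Big)_T,\qquad \eta\in H_n .
\]
Under $Q^\eta$ we have the model \eqref{model} with $l+\eta^S$ and $b+a\eta$ in place of $l$ and $b$. Thus the investor trusts the volatilities and the slopes $\kappa$ and $\Lambda$, but not the intercepts. His problem is
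\begin{equation}\label{problem}
u(x)=\sup_\pi\inf_{\eta\in H_n}\E^\eta U(X^\pi_T).
\end{equation}

A randomized strategy of the market, or a \emph{prior}, is a Borel probability measure $\nu$ on $H_n$. We put
\[
Q^\nu=\int Q^\eta\,\nu(d\eta),\qquad u_\nu(x)=\sup_\pi\E^{\nu}U(X^\pi_T),
\]
where $\E^\nu$ is the expectation under $Q^\nu$. A sequence of priors is \emph{minimizing} if $u_{\nu_j}(x)\to u(x)$. We call $\nu$ a \emph{worst case prior} if $u_\nu(x)=u(x)$. A saddle point consists of an optimal strategy and a worst case prior.

It is convenient to measure the returns against the bond. Put $\bar W=W^S+\int\lambda\,dt$. The factor $Y$ solves a linear equation with deterministic coefficients driven by $(\bar W,W^\perp)$. Hence this pair generates $(\mathcal F_t)$, and
\[
\int_0^Tr_t\,dt=c_0-\int_0^Tv_t^\top d\bar W_t+\int_0^Tw_t^\top dW^\perp_t
\]
for a constant $c_0$ and continuous deterministic functions $v$, $w$. Let
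\[
R_t=\bar W_t-\int_0^tv_s\,ds,\qquad \theta_t=\Sigma_t^\top\pi_t-v_t,\qquad \hat x=xe^{c_0-\|v\|^2/2}.
\]
Solving the wealth equation, we get
\begin{equation}\label{wealth}
X^\pi_T=\hat x\,\exp\Big(\int_0^Tw_t^\top dW_t^\perp\Big)\,\mathcal E\Big(\int\theta_t^\top dR_t\Big)_T .
\end{equation}
We assume throughout that
\begin{equation}\label{bond}
w=0 .
\end{equation}
Then $\theta=0$ replicates a bond paying $\hat x$ at time $T$, its volatility is $v$, and $R$ is the normalized return in excess of the bond. Condition \eqref{bond} holds automatically if $m=n$ or if $r$ is deterministic.

Let $Z=(R,W^\perp)$ and $Z(f)=\int_0^Tf_t^\top dZ_t$. We define $R(f)$ and $W(f)$ in the same way. Let $\Phi(t,s)$ be the fundamental matrix of the equation $\dot y=-\kappa_ty$, and put
\[
(Vh)_t=\int_0^t\Lambda_t\Phi(t,s)a_sh_s\,ds,\qquad M=I+V .
\]
Here $V:H_n\to H_m\subset H_n$ is a Hilbert--Schmidt Volterra operator, so $M$ is invertible. By the stochastic Fubini theorem, $Z(f)=W(M^*f)+\langle h_0,f\rangle$, where $h_0=\E^P\lambda-v\in H_m$.

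Denote by $\N(h,C)$ the measure on $\mathcal F_T$ under which each $Z(f)$ is normal with mean $\langle h,f\rangle$ and variance $\langle Cf,f\rangle$. We have shown that
\begin{equation}\label{gauss}
Q^\eta=\N(h_0+M\eta,\,MM^*).
\end{equation}
So the market can give $Z$ any mean in $H_n$, but a single $\eta$ does not change the covariance. By the Feldman--H\'ajek theorem \cite{Bo}, $\N(h,C)$ is well defined and equivalent to $P$ whenever $h\in H_n$, the operator $C$ is positive and invertible, and $C-I$ is Hilbert--Schmidt.

Formula \eqref{gauss} also explains the need for \eqref{bond}. Suppose that $w\ne0$, and choose $\eta$ with $h_0+M\eta=(0,-Nw)$. The drift of $R$ under $Q^\eta$ is then $\lambda_t-\E^\eta\lambda_t$, and its law does not depend on $N$. By \eqref{wealth}, $\E^\eta\log X^\pi_T\le c-N\|w\|^2$ for all $\pi$. Hence the logarithmic value is $-\infty$.

A \emph{forward measure} is a measure $F'\sim P$ under which $R$ is an $(\mathcal F_t)$-Brownian motion. An example is $F=\N(0,I)$. By \eqref{wealth} and the supermartingale property,
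\begin{equation}\label{budget}
\E^{F'}X^\pi_T\le\hat x\quad\text{for every $\pi$ and every forward measure $F'$.}
\end{equation}
Conversely, by martingale representation, each strictly positive $\sigma(R)$-measurable $X$ with $\E^FX=\hat x$ is the terminal wealth of a strategy adapted to $R$.

Finally, let $A$ be the compression of $MM^*-I$ to $H_m$, that is,
\[
\langle Af,f\rangle=\Var^PR(f)-\|f\|^2,\qquad f\in H_m .
\]
We call $A$ the \emph{autocovariance operator} of the returns. It is self-adjoint and Hilbert--Schmidt. Its kernel satisfies $A(s,t)=A(t,s)^\top$ and
\begin{equation}\label{kernel}
A(t,s)=\Lambda_t\Phi(t,s)\big(a^S_s+\operatorname{Cov}(Y_s)\Lambda_s^\top\big),\qquad s<t .
\end{equation}
We write $A=A_+-A_-$ for the decomposition into positive and negative parts, and extend these operators by zero to $H_n$. The positive eigenvalues of $A$ are $\alpha_1\ge\alpha_2\ge\dots$, with orthonormal eigenfunctions $e_1,e_2,\dots$. If there are none, we put $\alpha_1=0$.

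\section{The solution}

Since a saddle point need not exist, we use a verification theorem in which the market plays a sequence of priors.

\begin{thm}[Verification Theorem]\label{ver}
Let $L>0$ be $\sigma(R)$-measurable with $\E^FL=1$, and let $dQ^*=L\,dF$. Let $y>0$ and put
\[
X^*=(U')^{-1}(y/L),\qquad \psi(z)=\sup_{s>0}\,[zU(s)-ys].
\]
Suppose that $\E^FX^*=\hat x$, that $\psi(L)\in L^1(F)$, and that
\begin{equation}\label{order}
Q^\eta(L>z)\ge Q^*(L>z),\qquad z>0,\ \eta\in H_n .
\end{equation}
Suppose also that there are priors $\nu_N$ and forward measures $F_N$ such that the densities $L_N=dQ^{\nu_N}/dF_N$ satisfy
\begin{equation}\label{approx}
\E^{F_N}\psi(L_N)\to\E^F\psi(L).
\end{equation}
Then the strategy with terminal wealth $X^*$ is optimal in \eqref{problem}, the sequence $(\nu_N)$ is minimizing, and
\begin{equation}\label{values}
u(x)=\E^{Q^*}U(X^*)=\sup_\pi\E^{Q^*}U(X^\pi_T)=\inf_\nu u_\nu(x).
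\end{equation}
\end{thm}

\begin{proof}
We have $LU(X^*)=\psi(L)+yX^*$, so
\[
u^*:=\E^{Q^*}U(X^*)=\E^F\psi(L)+y\hat x .
\]
The variable $U(X^*)$ is an increasing function of $L$, and \eqref{order} passes to mixtures. Therefore $\E^\nu U(X^*)\ge u^*$ for every prior, including the Dirac ones. This gives $u(x)\ge u^*$ and $u_\nu(x)\ge u^*$.

For any $\pi$ we have $L_NU(X^\pi_T)\le\psi(L_N)+yX^\pi_T$, and the right-hand side is $F_N$-integrable for large $N$. By the Fubini theorem and \eqref{budget},
\[
\inf_\eta\E^\eta U(X^\pi_T)\le\E^{\nu_N}U(X^\pi_T)\le\E^{F_N}\psi(L_N)+y\hat x .
\]
The last expression does not depend on $\pi$ and tends to $u^*$. The same bound with $(L,F)$ in place of $(L_N,F_N)$ gives $\E^{Q^*}U(X^\pi_T)\le u^*$.
\end{proof}

To find $L$, note that by randomizing the mean in \eqref{gauss} the market can increase the variance of the returns in any direction, but cannot decrease it. It wants the returns to look like a Brownian motion. So we expect it to add $A_-$ to the covariance, and to cover the nontraded noise with a very diffuse prior.

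We recall some formulas for Gaussian densities. Let $G$ be a self-adjoint Hilbert--Schmidt operator on $H_n$ with eigenvalues $g_k>-1$ and orthonormal eigenfunctions $f_k$. Then
\begin{equation}\label{density}
L_G:=\frac{d\N(0,I+G)}{dF}=\prod_k(1+g_k)^{-1/2}\exp\Big(\frac{g_kZ(f_k)^2}{2(1+g_k)}\Big),
\end{equation}
where the product converges a.s. Let $q>0$ and $(q-1)g_k<1$ for all $k$. Comparing the factors, we see that $L_G^q$ is a constant multiple of $L_{G'}$, where $G'=qG(I-(q-1)G)^{-1}$. The constant is
\begin{equation}\label{moment}
\E^FL_G^q=\prod_k(1+g_k)^{(1-q)/2}\big(1-(q-1)g_k\big)^{-1/2}.
\end{equation}
The logarithm of the $k$th factor in \eqref{moment} is $O(g_k^2)$. Our candidate is
\begin{equation}\label{candidate}
Q^*=\N(0,I+A_+),\qquad L=\prod_k(1+\alpha_k)^{-1/2}\exp\Big(\frac{\alpha_kR(e_k)^2}{2(1+\alpha_k)}\Big).
\end{equation}
We shall need the growth condition
\begin{equation}\label{growth}
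U(z)\le c(1+z^{\gamma_0})\ \text{ for all } z>0,\quad\text{with some } 0<\gamma_0<\frac1{1+\alpha_1}.
\end{equation}
It holds for the logarithm and for every utility function bounded from above.

\begin{thm}\label{main}
Assume \eqref{bond} and \eqref{growth}, and let $Q^*$ and $L$ be given by \eqref{candidate}. There is a unique $y>0$ such that $X^*=(U')^{-1}(y/L)$ satisfies $\E^FX^*=\hat x$. Moreover:
\begin{enumerate}[\rm(i)]
\item $X^*$ is the terminal wealth of an optimal strategy for \eqref{problem} which is adapted to the returns $R$, and \eqref{order} and \eqref{values} hold;
\item the bond is optimal, that is, $u(x)=U(\hat x)$, if and only if $A\le0$;
\item if $m=n$, then $X^*$ is the only optimal terminal wealth, and $Q^*$ is a limit in total variation of measures $Q^\nu$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Integrability.} Put $p=1/(1-\gamma_0)$. Then $(p-1)\alpha_1<1$, and we fix $q>p$ with $(q-1)\alpha_1<1$. By \eqref{moment}, $L\in L^q(F)$. Concavity and \eqref{growth} give
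\[
U'(z)\le\frac{U(z)-U(1)}{z-1}\le cz^{\gamma_0-1},\qquad z\ge2,
\]
so $(U')^{-1}(s)\le c(1+s^{-p})$. Thus $y\mapsto\E^F(U')^{-1}(y/L)$ is finite and continuous, and it decreases strictly from $\infty$ to $0$. This determines $y$. The function $\psi$ is continuous, and
\begin{equation}\label{psi}
zU(1)-y\le\psi(z)\le c(z+z^p).
\end{equation}
In particular, $\psi(L)\in L^1(F)$.

\emph{Condition \eqref{order}.} Under $Q^\eta$ the variables $R(e_k)$ are independent and normal, with variances $1+\alpha_k$. The same is true under $Q^*$, where their means are zero. The absolute value of a normal variable with a given variance is stochastically smallest when the mean is zero (the one-dimensional case of Anderson's inequality \cite{An}). We can therefore couple the two sequences, coordinate by coordinate, so that each factor in \eqref{candidate} is at least as large under $Q^\eta$ as under $Q^*$. The product converges a.s.\ under both measures, and \eqref{order} follows.

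\emph{Condition \eqref{approx}.} Let $A_-^N$ be finite rank spectral truncations of $A_-$ which converge to $A_-$ in the Hilbert--Schmidt norm. Let $\Pi_N$ be finite rank orthogonal projections increasing to the projection onto $H_n\ominus H_m$. Put $\Theta_N=(I+N\Pi_N)^{1/2}$. Take a centered Gaussian vector $\zeta$ in $H_n$ with the finite rank covariance $A^N_-+N\Pi_N$, and let $\nu_N$ be the law of $M^{-1}(\zeta-h_0)$. By \eqref{gauss},
\[
Q^{\nu_N}=\N\big(0,\ \Theta_N^2+(MM^*-I)+A_-^N\big).
\]
Let $F_N=\N(0,\Theta_N^2)$. Under $F_N$ the process $R$ is a Brownian motion independent of $W^\perp$. Since $(R,W^\perp)$ generates the filtration, $F_N$ is a forward measure.

In the coordinates $f\mapsto Z(\Theta_N^{-1}f)$, the measure $F_N$ has covariance $I$ and $Q^{\nu_N}$ has covariance $I+G_N$, where
\[
G_N=\Theta_N^{-1}(MM^*-I)\Theta_N^{-1}+A^N_- .
\]
Hence $L_N$ has the same law under $F_N$ as $L_{G_N}$ under $F$. The self-adjoint contractions $\Theta_N^{-1}$ converge strongly to the projection onto $H_m$, and $MM^*-I$ is Hilbert--Schmidt. Therefore
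\[
G_N\to A+A_-=A_+\quad\text{in the Hilbert--Schmidt norm.}
\]
The relative entropy of $\N(0,I+G_N)$ with respect to $Q^*$ is $\frac12\sum_\beta(\beta-\log(1+\beta))$, where $\beta$ runs over the eigenvalues of
\[
(I+A_+)^{-1/2}(G_N-A_+)(I+A_+)^{-1/2}.
\]
It tends to zero, so $L_{G_N}\to L$ in $L^1(F)$ by Pinsker's inequality. For large $N$ the spectra of $G_N$ lie in a fixed compact subset of $(-1,1/(q-1))$. By \eqref{moment}, the variables $L_{G_N}$ are then bounded in $L^q(F)$. In view of \eqref{psi}, the variables $\psi(L_{G_N})$ are uniformly integrable, and \eqref{approx} follows. Theorem \ref{ver} gives (i).

If $A\le0$, then $L=1$ and $X^*=\hat x$. Otherwise $X^*$ is not constant, so the inequality $LU(\hat x)\le\psi(L)+y\hat x$ is strict with positive probability. Integrating it, we get $U(\hat x)<u(x)$. This proves (ii).

If $m=n$, then $F_N=F$ and $L_N\to L$ in $L^1(F)$. Let $X$ be an optimal terminal wealth. The variables $\psi(L_N)+yX-L_NU(X)$ are nonnegative, and their $F$-expectations are at most $\E^F\psi(L_N)+y\hat x-u(x)$, which tends to zero. By the Fatou lemma, $\psi(L)+yX=LU(X)$ a.s. Hence $X=X^*$.
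\end{proof}

We call $Q^*$ the \emph{worst case measure}. If $m<n$, only its restriction to $\sigma(R)$ is relevant.

For power utilities everything can be computed. Let $U(z)=z^\gamma/\gamma$ with $\gamma<1$, where $\gamma=0$ stands for the logarithm. For $\alpha>0$ with $\gamma(1+\alpha)<1$ put
\[
\varphi_\gamma(\alpha)=-\frac12\log(1+\alpha)-\frac{1-\gamma}{2\gamma}\log\Big(1-\frac{\gamma\alpha}{1-\gamma}\Big),\qquad
\varphi_0(\alpha)=\frac{\alpha-\log(1+\alpha)}2 .
\]
For $\alpha\le0$ put $\varphi_\gamma(\alpha)=0$.

\begin{prop}\label{power}
If $\gamma(1+\alpha_1)\ge1$, then $u(x)=+\infty$. Otherwise
\[
u(x)=U\Big(\hat x\exp\sum_k\varphi_\gamma(\alpha_k)\Big),
\]
and an optimal strategy is
\[
\pi^*_t=(\Sigma_t^\top)^{-1}\Big(v_t+\int_0^tK(t,s)\,dR_s\Big).
\]
Here $K$ is the square integrable solution of
\begin{equation}\label{WH}
K(t,s)+\int_0^tK(t,s')G(s',s)\,ds'=G(t,s),\qquad s<t,
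\end{equation}
and $G(t,s)$ is the kernel of $G=A_+\big((1-\gamma)I-\gamma A_+\big)^{-1}$.
\end{prop}

\begin{proof}
Suppose that $\gamma(1+\alpha_1)\ge1$, and take $X=\hat xL_{g\,e_1\otimes e_1}$ with $g>0$. This is an increasing function of $|R(e_1)|$. So for all $\eta$, by a one-dimensional Gaussian integration,
\[
\E^\eta X^\gamma\ge\E^{Q^*}X^\gamma\ge\hat x^\gamma(1+g)^{(1-\gamma)/2}.
\]
It remains to let $g\to\infty$.

In the other case Theorem \ref{main} applies. With $q=1/(1-\gamma)$ it gives $X^*=\hat xL^q/\E^FL^q=\hat xL_G$. Then $\E^{Q^*}(X^*)^\gamma=\hat x^\gamma(\E^FL^q)^{1-\gamma}$, and the value follows from \eqref{moment}. For $\gamma=0$ we use $\E^{Q^*}\log L=\sum_k\varphi_0(\alpha_k)$.

The strategy comes from the classical causal form of a Gaussian density (Hitsuda \cite{Hi}, Kailath \cite{Ka}), which we recall. Since $G\ge0$, equation \eqref{WH} has a unique solution for almost every $t$, and $\|K(t,\cdot)\|\le\|G(t,\cdot)\|$. Regard $K$ as a Volterra operator. By \eqref{WH}, the kernel of $(I-K)(I+G)-I$ vanishes for $s<t$. The same then holds for $(I-K)(I+G)(I-K)^*-I$. This operator is self-adjoint, so it is zero.

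Thus, for $\theta_t=\int_0^tK(t,s)dR_s$, the process $R-\int\theta\,dt$ is a Brownian motion under $\N(0,I+G)$. It generates the same filtration as $R$, because $I-K$ has a causal inverse. Martingale representation and the Girsanov theorem now give $L_G=\mathcal E(\int\theta^\top dR)_T$.
\end{proof}

The number $T^{-1}\sum_k\varphi_\gamma(\alpha_k)$ is the certainty equivalent yield which the investor secures above the yield of the bond. Its limit can be found by the moment method for Toeplitz operators \cite{GS}.

\begin{prop}\label{long}
Let $\kappa,a,\Lambda$ be constant, and let the eigenvalues of $\kappa$ have positive real parts. Put
\[
\widehat M(\omega)=(I_m,0)+\Lambda(i\omega I+\kappa)^{-1}a,\qquad \mathcal S(\omega)=\widehat M(\omega)\widehat M(\omega)^*,
\]
and $\bar s=\sup_\omega\|\mathcal S(\omega)\|$. If $\gamma\bar s<1$, then
\[
\lim_{T\to\infty}\frac1T\sum_k\varphi_\gamma(\alpha_k)=\frac1{2\pi}\int_\R\tr\varphi_\gamma\big(\mathcal S(\omega)-I\big)\,d\omega .
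\]
\end{prop}

\begin{proof}
We have $A=V_1+V_1^*+VV^*$, where $V_1=V|_{H_m}$. The operators $V$, $V_1$ and their adjoints have kernels $k(t-s)$ on $[0,T]^2$, with $k$ bounded and exponentially decreasing. For a product of $j\ge2$ such operators, dominated convergence and the Plancherel theorem show that the trace divided by $T$ tends to
\[
\tr(k_1*\dots*k_j)(0)=\frac1{2\pi}\int\tr(\hat k_1\cdots\hat k_j)\,d\omega .
\]
Hence $T^{-1}\tr A^j\to(2\pi)^{-1}\int\tr(\mathcal S-I)^jd\omega$ for $j\ge2$.

Moreover, $I+A=M_TM_T^*$, where $M_T$ is the Fourier multiplier $\widehat M$ compressed to $[0,T]$. So the spectrum of $A$ lies in $[-1,\bar s-1]$. Convergence of moments on this interval gives the weak convergence
\[
\frac1T\sum_{\alpha\in\operatorname{spec}A}\alpha^2\delta_\alpha\ \longrightarrow\ \frac1{2\pi}\int\sum_{\beta\in\operatorname{spec}(\mathcal S(\omega)-I)}\beta^2\delta_\beta\,d\omega,
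\]
where eigenvalues are counted with multiplicity. The limit has no atom at zero. The function $\varphi_\gamma(\alpha)/\alpha^2$ is bounded on the interval and continuous except at zero, so its integrals converge.
\end{proof}

\medskip
{\bf Concluding remarks}

The measure $Q^*$ is a martingale measure exactly when $R+\int v\,dt$ is a Brownian motion under it. This means that $v=0$ and $A\le0$. The condition $v=0$ says that $B_T$ is deterministic, and its failure is the effect found in \cite{Z}. Positive eigenvalues of $A$ are a second obstruction, which can occur even for a constant interest rate. If $\Lambda=0$, then $A=0$, and we recover the bond and the forward measure.

Consider the Hull--White model with $m=n=d=1$, $Y=r$ and constant $\kappa,a,\Lambda$. The risk neutral speed of mean reversion is $\tilde\kappa=\kappa+a\Lambda$. Assume that $\kappa,\tilde\kappa\ge0$. If $\dot z=-\kappa z+h$ and $z_0=0$, then $Mh=\dot z+\tilde\kappa z$, so
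\[
\|Mh\|^2-\|h\|^2=(\tilde\kappa-\kappa)\Big[z_T^2+(\tilde\kappa+\kappa)\int_0^Tz_t^2\,dt\Big].
\]
Since $A\le0$ means $\|M\|\le1$, the bond is optimal if and only if $\tilde\kappa\le\kappa$. The model of \cite{Z} lies exactly on the boundary of this region.

For an incomplete example take the Kim--Omberg model, where $r$ is constant, $m=d=1$, $n=2$, $\Lambda=1$, $\kappa>0$ and $a=(a_1,a_2)$. Then
\[
\mathcal S(\omega)=\frac{\beta^2+\omega^2}{\kappa^2+\omega^2},\qquad \beta=\sqrt{(\kappa+a_1)^2+a_2^2}.
\]
For $\gamma=0$ the limit in Proposition \ref{long} equals $(\beta-\kappa)_+^2/(4\kappa)$.

\section{The worst case drift}

Let $\xi^\eta$ be the projection of $h_0+M\eta$ onto $H_m$. Thus $\xi^\eta_t=\frac d{dt}\E^\eta R_t$ is the expected excess return in the model $\eta$. Let $(\xi^*(f),\,f\in H_m)$ be a centered Gaussian family with covariance $\langle A_-f,f'\rangle$. We write formally $\xi^*(f)=\int_0^T f_t^\top\xi^*_t\,dt$ and call $\xi^*$ the \emph{worst case drift}. The next result justifies the name.

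\begin{prop}\label{conv}
Assume \eqref{bond} and \eqref{growth}. For every minimizing sequence $(\nu_j)$ and every $f\in H_m$, the law of $\langle\xi^\eta,f\rangle$ under $\nu_j$ converges to the law of $\xi^*(f)$. If a worst case prior exists, then $\tr A_-<\infty$. If $m=n$ and $\tr A_-<\infty$, then there is exactly one worst case prior, and it is Gaussian.
\end{prop}

\begin{proof}
Write $\E_j$ for $\E^{\nu_j}$. We have
\[
u(x)\le\E_jU(X^*)\le u_{\nu_j}(x)\to u(x).
\]
By \eqref{order}, the quantile function of $L$ under $Q^{\nu_j}$ is not smaller than under $Q^*$. Since $U(X^*)$ is a continuous strictly increasing function of $L$, convergence of the expectations forces these quantile functions to converge in measure. Hence the sets $\Omega_k=\{1/k<L<k\}$ satisfy
\begin{equation}\label{tight}
\lim_{k\to\infty}\liminf_{j\to\infty}Q^{\nu_j}(\Omega_k)=1 .
\end{equation}

Let $\phi$ be real, bounded and $\sigma(R)$-measurable. For a fixed large $k$ put $c_k=\E^{Q^*}[\phi\,|\,\Omega_k]$ and $\zeta=L(\phi-c_k)1_{\Omega_k}$. Then $\zeta$ is bounded and $\E^F\zeta=0$. On $\Omega_k$ the variable $X^*$ stays in a compact subset of $(0,\infty)$. So $X^*+\varepsilon\zeta$ is attainable for small $|\varepsilon|$, and
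\begin{align*}
u_{\nu_j}(x)-u(x)&\ge\E_j\big[U(X^*+\varepsilon\zeta)-U(X^*)\big]\\
&=\varepsilon y\,\E_j\big[(\phi-c_k)1_{\Omega_k}\big]+o(\varepsilon),
\end{align*}
uniformly in $j$. Using both signs of $\varepsilon$, we get $\E_j[(\phi-c_k)1_{\Omega_k}]\to0$. Together with \eqref{tight} this gives $\E_j\phi\to\E^{Q^*}\phi$.

We apply this to the real and imaginary parts of $e^{iR(f)}$. By \eqref{gauss},
\[
e^{-\langle(I+A)f,f\rangle/2}\int e^{i\langle\xi^\eta,f\rangle}\nu_j(d\eta)\to e^{-\langle(I+A_+)f,f\rangle/2}.
\]
Since $A_+-A=A_-$, the first claim follows.

If $\nu$ is a worst case prior, we take $\nu_j=\nu$. Then $\xi^\eta$ is an $H_m$-valued centered Gaussian vector with covariance $A_-$, so $\tr A_-<\infty$. For $m=n$ the map $\eta\mapsto\xi^\eta$ is an affine bijection, so $\nu$ is determined. Conversely, let $m=n$ and $\tr A_-<\infty$. Then $\xi^*$ can be realized in $H_n$. The law $\nu$ of $M^{-1}(\xi^*-h_0)$ satisfies $Q^\nu=Q^*$, and it is a worst case prior by \eqref{values}.
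\end{proof}

For constant $\kappa,a,\Lambda$, the matrix $\Lambda a^S$ is the covariation rate of $\lambda$ with $W^S$. Put
\[
J=\Lambda a^S-(\Lambda a^S)^\top,
\]
and let $\|J\|_1$ be the sum of the singular values of $J$.

\begin{thm}\label{noise}
Assume \eqref{bond} and \eqref{growth}, and let $\kappa,a,\Lambda$ be constant. Then
\begin{equation}\label{flicker}
\lim_{\omega\to\infty}\ \frac\omega T\ \E\Big|\int_0^Te^{-i\omega t}\xi^*_t\,dt\Big|^2=\frac{\|J\|_1}2 .
\end{equation}
If $J\ne0$, then $u(x)>U(\hat x)$ and there is no worst case prior. If $J=0$ and $m=n$, then there is exactly one worst case prior.
\end{thm}

\begin{proof}
The kernel \eqref{kernel} is smooth on each side of the diagonal, up to the boundary, and $A(t,t-)-A(t,t+)=J$. Hence
\begin{equation}\label{split}
A=A^0+A^1,\qquad A^0(t,s)=\tfrac12\operatorname{sgn}(t-s)J,
\end{equation}
where the kernel of $A^1$ is Lipschitz on $[0,T]^2$. The identity
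\[
A^1(t,s)=A^1(0,s)+\int_0^t\partial_1A^1(t',s)\,dt'
\]
writes $A^1$ as a finite rank operator plus a product of two Hilbert--Schmidt operators. So $A^1$ is of trace class. If $J=0$, then $\tr A_-<\infty$, and the last claim follows from Proposition \ref{conv}.

To prove \eqref{flicker} we complexify $H_m$. Let $z$ be a unit eigenvector of the Hermitian matrix $-iJ$, with eigenvalue $\beta$, and let $f_\omega(t)=e^{i\omega t}z$. Integration by parts on $[0,t]$ and on $[t,T]$ gives
\[
\omega Af_\omega=\beta f_\omega+\Delta_\omega,
\]
where
\[
i\Delta_\omega(t)=e^{i\omega T}A(t,T)z-A(t,0)z-\int_0^T\partial_2A^1(t,s)f_\omega(s)\,ds .
\]
The family $(\Delta_\omega)$ is relatively compact. Indeed, the first two terms stay in a bounded finite dimensional set, and the third is the image of a bounded set under a compact operator.

Let $s_-=\max(-s,0)$ and
\[
\chi_\omega(s)=\frac{s_--(\beta/\omega)_-}{s-\beta/\omega}\quad\text{for } s\ne\beta/\omega,\qquad \chi_\omega(\beta/\omega)=0 .
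\]
By the functional calculus,
\[
\omega A_-f_\omega=\beta_-f_\omega+\chi_\omega(A)\Delta_\omega .
\]
We have $|\chi_\omega|\le1$, and $\chi_\omega$ converges pointwise as $\omega\to\infty$. So $\chi_\omega(A)$ converges strongly, and the vectors $\chi_\omega(A)\Delta_\omega$ form a relatively compact set along any sequence $\omega\to\infty$. Since $f_\omega\to0$ weakly, we obtain
\[
\omega\langle A_-f_\omega,f_\omega\rangle\to T\beta_- .
\]
We sum this over an orthonormal eigenbasis of $-iJ$. The spectrum of $-iJ$ is symmetric, so $\sum\beta_-=\|J\|_1/2$. This proves \eqref{flicker}.

Let $J\ne0$. Summing over the frequencies $\omega=2\pi k/T$, we get $\tr A_-=\infty$. By Proposition \ref{conv} there is no worst case prior. Finally, for $\beta>0$ we have $\omega\langle Af_\omega,f_\omega\rangle\to T\beta>0$. Hence $A_+\neq0$, and Theorem \ref{main} gives $u(x)>U(\hat x)$.
\end{proof}

As an example, take the stock--bond model of Korn and Kraft \cite{KK}, which is also used in \cite{Z}. Here $m=n=2$, $Y=r$ and $a=(0,a_2)$ with $a_2\ne0$. Let the price of the risk specific to the stock be $l^1_t+\Lambda_1r_t$. Then $\|J\|_1=2|\Lambda_1a_2|$. So an arbitrarily small dependence of this premium on the short rate destroys both the optimality of the bond and the existence of a saddle point in \eqref{problem}.

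\section{Nonlinear models}

In this section and the next we use the relative entropy $D(\cdot\|\cdot)$ and the following result of Csisz\'ar \cite{Cs} and Tops{\o}e \cite{To}. Let $\mathcal P$ be a convex set of probability measures with $D_{\mathcal P}:=\inf_{Q\in\mathcal P}D(Q\|F)<\infty$. Then there is a probability measure $Q'\ll F$ such that
\begin{equation}\label{csiszar}
D(Q\|F)\ge D(Q\|Q')+D_{\mathcal P},\qquad Q\in\mathcal P .
\end{equation}
If the infimum is attained, then $Q'$ is the only minimizer. It is attained if $\mathcal P$ is closed in total variation.

We note two consequences for a complete market and $U=\log$. If the inequality in \eqref{csiszar} holds for some $Q^\eta$ with finite entropy, then $Q'\sim P$ and
\begin{equation}\label{guarantee}
\E^\eta\log\Big(\hat x\frac{dQ'}{dF}\Big)\ge\log\hat x+D_{\mathcal P}.
\end{equation}
On the other hand, $u_\nu(x)=\log\hat x+D(Q^\nu\|F)$. No strategy can guarantee more than this number against a set of drifts which carries $\nu$.

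Now let $m=n$, let $r$ and $\lambda$ be nonlinear functions of $(t,Y_t)$, and let
\[
dY_t=b(t,Y_t)\,dt+a\,dW_t
\]
with a constant matrix $a$. We assume that the bond can be replicated and that its volatility $v_t$ satisfies $\lambda_t-v_t=\mu(t,Y_t)$. We also assume that $b$ and $\mu$ are continuous, that $\mu$ is bounded, and that both have bounded continuous first and second derivatives in $y$. Then \eqref{wealth} holds with $w=0$ and $R=W+\int\mu\,dt$, where $\hat x$ is again the payoff of the bonds bought for $x$. The forward measure is given by
\[
\ell:=\log\frac{dF}{dP}=-\int_0^T\mu(t,Y_t)^\top dW_t-\frac12\int_0^T|\mu(t,Y_t)|^2dt .
\]
The variable $\ell$ has all exponential moments under $P$ and $F$. So $D(Q\|F)$ and $D(Q\|P)$ are finite together, and then $D(Q\|F)=D(Q\|P)-\E^Q\ell$.

Let $\mathcal R$ be the closure in total variation of the set of all measures $Q^\nu$. In this section $Q^*$ denotes the minimizer of $D(\cdot\|F)$ on $\mathcal R$. Dividing characteristic functions and using L\'evy's continuity theorem, we see the following. Under $Q^*$, each vector $(W(f_1),\dots,W(f_N))$ has the law of its Gaussian version under $P$ plus an independent vector. We denote that vector by $(\eta^*(f_1),\dots,\eta^*(f_N))$.

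\begin{thm}\label{nonlinear}
In the model of this section the following statements hold.
\begin{enumerate}[\rm(i)]
\item For $U=\log$ we have $u(x)=\log\hat x+D(Q^*\|F)$, and the terminal wealth $\hat x\,dQ^*/dF$ is optimal.
\item Suppose that $\mu_y(0,Y_0)a$ is not symmetric. Then there are $\tau\in(0,T]$ and orthonormal $z_1,z_2\in\R^n$ such that the functions
\[
f_\omega(t)=1_{[0,\tau]}(t)(z_1\cos\omega t+z_2\sin\omega t)
\]
satisfy
\[
\liminf_{\omega\to\infty}\ \omega\Var\eta^*(f_\omega)>0 .
\]
In particular, for $U=\log$ there is no worst case prior with $\int\|\eta\|^2\nu(d\eta)<\infty$.
\item Under the assumption of {\rm(ii)}, $u(x)>U(\hat x)$ for every utility function.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The lower bound is \eqref{guarantee}. For the upper bound take an orthonormal basis $(f_k)$ of $H_n$. Put $\varrho=dQ^*/dP$ and $\varrho_N=\E^P[\varrho\,|\,W(f_1),\dots,W(f_N)]$. Then $\varrho_N=dQ^{\nu_N}/dP$, where $\nu_N$ is the law of $\sum_{k\le N}\eta^*(f_k)f_k$. By Jensen's inequality, $D(Q^{\nu_N}\|P)\le D(Q^*\|P)$, and the variables $\varrho_N\log^+\varrho_N$ are uniformly integrable. Since
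\[
\varrho_N|\ell|\le\varrho_N\log^+\varrho_N+e^{|\ell|},
\]
we get $\E^{\nu_N}\ell\to\E^{Q^*}\ell$. Hence $\limsup_N D(Q^{\nu_N}\|F)\le D(Q^*\|F)$, which proves (i).

(ii) We first study the effect of a shift on $\ell$. For $f\in H_n$ put
\[
g(s)=\E^{Q^*}\ell\Big(W+s\int_0^\cdot f\,dt\Big).
\]
Under $Q^*$ the process $W$ is a Brownian motion with an adapted drift $\beta$, and $\E^{Q^*}\|\beta\|^2=2D(Q^*\|P)<\infty$. Let $Y^s$ be the factor driven by the shifted path, and let $\mu^s_t=\mu(t,Y^s_t)$. Then
\[
g(s)=-\E^{Q^*}\int_0^T\Big[(\mu^s_t)^\top(\beta_t+sf_t)+\frac12|\mu^s_t|^2\Big]dt .
\]
The noise is additive, so $Y^s$ is pathwise $C^2$ in $s$. Its derivatives satisfy
\[
Y'_t=a\int_0^tf+\int_0^tb_yY',\qquad Y''_t=\int_0^t\big[b_yY''+b_{yy}(Y',Y')\big].
\]
By the Gronwall lemma, $|Y'|\le c\delta$ and $|Y''|\le c\delta^2$, where $\delta=\sup_t|\int_0^tf|$. Thus $g$ is a $C^2$ function of at most linear growth, and
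\begin{equation}\label{second}
g''(0)=-2\,\E^{Q^*}\int_0^Tf_t^\top\mu_y(t,Y_t)Y'_t\,dt+O(\delta^2).
\end{equation}

Next we show that
\begin{equation}\label{varbound}
\Var\eta^*(f)\ge g''(0).
\end{equation}
By homogeneity we may assume that $\|f\|=1$. Let $Q_\varepsilon$ be the law of $W+\sqrt\varepsilon\,\zeta\int_0^\cdot f\,dt$, where $W$ has the law $Q^*$ and $\zeta$ is an independent standard normal variable. This operation maps mixtures to mixtures and contracts the total variation distance. Hence $Q_\varepsilon\in\mathcal R$.

Let $\mathcal G=\sigma(W(f'):f'\perp f)$. The measures $Q_\varepsilon$ and $Q^*$ agree on $\mathcal G$. For both of them the chain rule gives
\[
D(Q\|P)=D(Q|_{\mathcal G}\,\|\,P|_{\mathcal G})+\tfrac12\log2\pi+\tfrac12\E^QW(f)^2-\mathsf h_Q\big(W(f)\,|\,\mathcal G\big),
\]
where $\mathsf h$ is the differential entropy. We apply, conditionally on $\mathcal G$, the entropy power inequality and the Gaussian bound on the entropy \cite{CT}:
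\[
e^{2\mathsf h(X+\sqrt\varepsilon\zeta)}\ge e^{2\mathsf h(X)}+2\pi e\varepsilon,\qquad e^{2\mathsf h(X)}\le2\pi e\Var X .
\]
They show that the conditional entropy of $W(f)$ increases by at least
\[
\frac12\E^{Q^*}\log\Big(1+\frac\varepsilon{\Var^{Q^*}(W(f)\,|\,\mathcal G)}\Big)\ge\frac12\log\Big(1+\frac\varepsilon{\sigma^2}\Big).
\]
Here we used Jensen's inequality, and $\sigma^2=\Var^{Q^*}W(f)=1+\Var\eta^*(f)$. This number is finite because $D(Q^*\|P)<\infty$. By the minimality of $Q^*$,
\[
0\le D(Q_\varepsilon\|F)-D(Q^*\|F)\le\frac\varepsilon2-\frac12\log\Big(1+\frac\varepsilon{\sigma^2}\Big)-\E\big[g(\sqrt\varepsilon\zeta)-g(0)\big].
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $g''(0)\le1-\sigma^{-2}\le\sigma^2-1$. This is \eqref{varbound}.

Now take $f=f_\omega$. Then $\delta\le3/\omega$, and for $t\le\tau$,
\[
\omega Y'_t=a(z_1\sin\omega t-z_2\cos\omega t)+\Delta^\omega_t,
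\]
where the functions $\Delta^\omega$ are uniformly bounded and uniformly Lipschitz. On each path they form a relatively compact family, while $f_\omega\to0$ weakly. So their contribution to $\omega g''(0)$ tends to zero by bounded convergence. We apply the Riemann--Lebesgue lemma to the remaining term in \eqref{second} and obtain
\begin{equation}\label{curl}
\omega g''(0)\to\E^{Q^*}\int_0^\tau z_1^\top J(t,Y_t)z_2\,dt,\qquad J=\mu_ya-(\mu_ya)^\top .
\end{equation}
Choose $z_1,z_2$ with $z_1^\top J(0,Y_0)z_2>0$. Since $J$ is bounded and continuous, the limit is positive for small $\tau$. With \eqref{varbound} this gives the lower bound in (ii).

A worst case prior $\nu$ must satisfy $Q^\nu=Q^*$. Then $\langle\eta,f\rangle$ has under $\nu$ the law of $\eta^*(f)$. The functions $\tau^{-1/2}f_{2\pi k/\tau}$, $k\ge1$, are orthonormal, so Bessel's inequality gives $\int\|\eta\|^2d\nu=\infty$.

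(iii) By the Cauchy--Schwarz inequality, the density $\varrho=dQ^\nu/dP$ of any mixture satisfies
\[
\varrho\Big(W+\int_0^\cdot f\,dt\Big)\,\varrho\Big(W-\int_0^\cdot f\,dt\Big)\ge\varrho(W)^2\quad\text{a.s.},\qquad f\in H_n .
\]
These shifts preserve null sets, so the inequality extends to all of $\mathcal R$. If $F\in\mathcal R$, it follows that $g(s)+g(-s)\ge2g(0)$, and hence $g''(0)\ge0$ for every $f$. This contradicts \eqref{curl} with $z_1$ and $z_2$ interchanged. So $F\notin\mathcal R$.

By the Hahn--Banach theorem in $L^1(P)$, there is a bounded variable $\phi$ with $\E^F\phi=0$ and $\inf_\eta\E^\eta\phi>0$. For small $\varepsilon>0$ the wealth $\hat x+\varepsilon\phi$ is attainable, and
\[
\inf_\eta\E^\eta U(\hat x+\varepsilon\phi)\ge U(\hat x)+\varepsilon U'(\hat x)\inf_\eta\E^\eta\phi-o(\varepsilon)>U(\hat x).\qedhere
\]
\end{proof}

\section{Model uncertainty with restrictions}

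We return to the model \eqref{model} and restrict the drift to
\[
\mathcal M_\Gamma=\{\eta\in H_n:\ \eta_t\in\Gamma\text{ for a.e. }t\},
\]
where $\Gamma\subset\R^n$ is nonempty, compact and convex. For $\Lambda=0$ a large set $\Gamma$ has no effect, because it contains the values of the unrestricted worst case drift $v-l$. For $J\ne0$ the restriction is active at almost every time. The argument is a version of Goh's condition from singular optimal control \cite{Goh}.

\begin{thm}\label{restricted}
Let $m=n$ and $U=\log$, and let $\kappa,a,\Lambda$ be constant.
\begin{enumerate}[\rm(i)]
\item The function $\nu\mapsto D(Q^\nu\|F)$ attains its minimum over the priors on $\mathcal M_\Gamma$. Any minimizer $\nu_\Gamma$, together with the strategy with terminal wealth $\hat x\,dQ^{\nu_\Gamma}/dF$, is a saddle point of the restricted game.
\item If $J\ne0$, then for $\nu_\Gamma$-almost every $\eta$ we have $\eta_t\in\partial\Gamma$ for almost every $t$.
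\item If $\Gamma_j$ is the ball with center $0$ and radius $j$, then $(\nu_{\Gamma_j})$ is a minimizing sequence for \eqref{problem}. In particular, the restricted values converge to $u(x)$, and the expected excess returns converge to $\xi^*$ in the sense of Proposition \ref{conv}.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{gauss},
\begin{equation}\label{entropies}
D(Q^\eta\|F)=\tfrac12\|h_0+M\eta\|^2+c,\qquad D(Q^\eta\|P)=\tfrac12\|\eta\|^2 .
\end{equation}

(i) The set $\mathcal M_\Gamma$ is compact and metrizable in the weak topology. Weak convergence of $\eta$ implies uniform convergence of $\int_0^\cdot\eta\,dt$. So $\nu\mapsto Q^\nu$ is continuous for the weak convergence of measures. The relative entropy is lower semicontinuous, and therefore the minimum $D_\Gamma$ is attained. By \eqref{guarantee},
\[
\Psi(\eta):=\E^\eta\log\frac{dQ^{\nu_\Gamma}}{dF}\ge D_\Gamma,\qquad\eta\in\mathcal M_\Gamma .
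\]
Since $u_{\nu_\Gamma}(x)=\log\hat x+D_\Gamma$, we have a saddle point.

(ii) We have $\int\Psi\,d\nu_\Gamma=D_\Gamma$, so $\nu_\Gamma$-almost every $\eta$ minimizes $\Psi$ on $\mathcal M_\Gamma$. Fix such an $\eta$. Let $\nu_W$ be the random probability measure proportional to
\[
\exp\big(W(\zeta)+\langle\eta,\zeta\rangle-\tfrac12\|\zeta\|^2\big)\,\nu_\Gamma(d\zeta).
\]
We write $dQ^{\nu_\Gamma}/dF=(dQ^{\nu_\Gamma}/dP)(dP/dF)$ and use \eqref{entropies}. This gives
\begin{multline*}
\Psi(\eta+sf)=c+\E^P\log\int e^{s\langle\zeta,f\rangle}\nu_W(d\zeta)\\
+\tfrac12\|h_0+M(\eta+sf)\|^2-\tfrac12\|\eta+sf\|^2,
\end{multline*}
where $c$ does not depend on $s$.

The set $\mathcal M_\Gamma$ is bounded in $H_n$. So we may differentiate twice under the expectation, and the expected covariance operator of $\nu_W$ has finite trace. Moreover, $M^*M-I=A+V^*V-VV^*$, which by \eqref{split} differs from $A^0$ by a trace class operator. Consequently, there is a trace class operator $C_\eta$ such that
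\begin{equation}\label{hessian}
\frac{d^2}{ds^2}\Psi(\eta+sf)\Big|_{s=0}=\int_0^Tf_t^\top J\Big(\int_0^tf_{t'}\,dt'\Big)dt+\langle C_\eta f,f\rangle .
\end{equation}

Suppose that $\eta_t$ is an interior point of $\Gamma$ on a set of positive measure. Then there are $\delta>0$ and a set $E$ of measure $\tau>0$ such that, for $t\in E$, the ball with center $\eta_t$ and radius $\delta$ lies in $\Gamma$. The expression \eqref{hessian} must be nonnegative for every bounded $f$ vanishing outside $E$.

Choose orthonormal $z_1,z_2$ with $z_1^\top Jz_2>0$. Put $\vartheta(t)=|E\cap[0,t]|$, $\omega_k=2\pi k/\tau$ and
\[
f_k(t)=\tau^{-1/2}1_E(t)\big(z_1\cos\omega_k\vartheta(t)+z_2\sin\omega_k\vartheta(t)\big),\qquad k\ge1 .
\]
The substitution $t\mapsto\vartheta(t)$ shows that the functions $f_k$ are orthonormal, and that for $f=f_k$ the first term in \eqref{hessian} equals $-z_1^\top Jz_2/\omega_k$. Hence
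\[
\langle C_\eta f_k,f_k\rangle\ge\frac{\tau\,z_1^\top Jz_2}{2\pi k},\qquad k\ge1 .
\]
This is impossible for a trace class operator.

(iii) Let $\mathcal P$ be the convex set of all $Q^\nu$ with $\nu$ carried by some $\mathcal M_{\Gamma_j}$. Then $D_{\Gamma_j}\downarrow D_{\mathcal P}$. Inequality \eqref{csiszar} holds for $Q=Q^\eta$ whenever $\eta$ is bounded. As functions of $\eta\in H_n$, its left-hand side is continuous by \eqref{entropies}, and its right-hand side is lower semicontinuous. So it holds for all $\eta\in H_n$. By \eqref{guarantee} and \eqref{values},
\[
\log\hat x+D_{\mathcal P}\le u(x)\le u_{\nu_{\Gamma_j}}(x)=\log\hat x+D_{\Gamma_j}.
\]
Letting $j\to\infty$ completes the proof.
\end{proof}

\end{document}
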